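# Assessing the Incremental Value of Biomarkers When No Participant Can Be Assayed for the Whole Panel

Claude

*Autonomous unpublished manuscript*

## Abstract

Specimen-saving designs allow a biorepository to evaluate more biomarkers than any participant has aliquots. We ask what can then be learned about the markers jointly. Suppose that a logistic model holds for $d$ markers, with no parametric model for their distribution, and that each control can be assayed for $V_0$ markers and each case for $V_1$. We show that about half of the panel per participant is enough. Whether a new marker has a nonzero coefficient is determined in every population if and only if $V_0+V_1\ge d+1$. All coefficients are determined when $V_0+V_1\ge d+2$, and this bound is also exact, apart from very small panels or budgets. Here $d$ may be replaced by the number of nonzero coefficients, however many candidates there are. The size of the gain in sensitivity behaves differently: half of the panel suffices for binary markers, but for continuous markers one group must be assayed in full. We give a design that attains the threshold for the coefficients, with a root-$N$ estimator and a two-stage sequential test. Finally, we show that the saving disappears when the logistic model is only a working model.

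## 1 Introduction

In early detection research, a candidate biomarker is judged by what it adds to established markers, often through the gain in sensitivity at a fixed specificity. The comparison is commonly made in a reference set of stored case and control specimens. Each assay uses up an aliquot, and the aliquots cannot be replaced.

Ganguly and Huang (2025) developed a two-stage test of incremental value for this setting and combined it with the group rotation of Wang, Huang and Feng (2021). Candidates that stop early are measured in one group only, so the number of markers can exceed the number of aliquots. In their pancreatic cancer analysis, 50 aliquots support about 89 evaluations with two groups. This raises a further question. *If no participant can be assayed for all the markers, can the panel still be fitted, and can a marker's contribution to it still be assessed?*

Several lines of work concern covariates that are missing by design. Partial and split questionnaires assign subsets of covariates to random subgroups (Wacholder et al., 1994; Raghunathan and Grizzle, 1995). Kundu, Tang and Chatterjee (2019) combine studies with different covariates, using a reference sample in which all are measured. In learning with limited attributes, two covariates per subject suffice for least squares (Cesa-Bianchi, Shalev-Shwartz and Shamir, 2011), while other losses face limits on precision (Bullins, Hazan and Koren, 2016). The closest positive result is that an exponential tilt can be recovered from complete data in one group and marker means in the other (Owen, 2007; Hainmueller, 2012). This still requires complete assays in one group. We know of no earlier result giving the number of assays needed when neither group is complete.

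This paper makes three contributions. First, we find exact aliquot thresholds for the signs and the values of the coefficients, allowing arbitrary adaptive designs. Second, we separate the existence of incremental value from its size, and a correct model from a working model. Third, we give an explicit design and sequential test, and show that one reserve aliquot makes the panel from a two-group rotation estimable.

The positive results use the bridge sampling identity (Bennett, 1976; Meng and Wong, 1996), with the bridge chosen so that cases and controls need different halves of the panel. The negative results use an oblique version of the Hoeffding (1948) decomposition. One also uses the duality and symmetrization arguments familiar from Boolean function theory (Minsky and Papert, 1969; Bogdanov et al., 2016).

Section 2 states the results, Section 3 illustrates them, and Section 4 discusses their limits. Proofs are in the Supplementary Material.

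## 2 Methodology

### 2.1 Objective

Let $X=(X_1,\dots,X_d)$ consist of $m=d-1\ge1$ established markers and a new marker $X_d$. A *population* is a pair $P=(P_0,P_1)$ of laws of $X$ among controls and cases, with expectations $E_0$ and $E_1$. We write the logistic model in its case-control form (Qin and Zhang, 1997).

**Assumption 1.** We have
$$dP_1/dP_0=e^{\eta},\qquad \eta(x)=c+\beta^\top x.$$
The law $P_0$ is not concentrated on a hyperplane, and $E_0e^{\theta^\top X}<\infty$ for every $\theta$.

This assumption applies to all populations except in Section 2.6. A marker is *active* if its coefficient is nonzero, and $s$ denotes the number of active markers.

Each control provides $V_0\ge1$ assays and each case provides $V_1\ge1$, including assays of established markers. The *$v$-margins* of a signed measure are its projections onto sets of at most $v$ coordinates. Two populations are *equivalent* if their control laws have the same $V_0$-margins and their case laws have the same $V_1$-margins. A quantity is *identified at $P$* if it has the same value at every population equivalent to $P$.

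No design can distinguish equivalent populations, even if it chooses assays using disease status and all earlier results. To see this, condition on any external randomization and fix a schedule of assays. The event that this schedule is followed and gives results in a specified set depends only on the assayed coordinates. Their joint law is a product of the margins above.

We call $P$ *regular* if $P_0$ has a density bounded above and away from zero with respect to a product $\mu=\mu_1\otimes\dots\otimes\mu_d$ of nondegenerate, compactly supported probability measures. It is *continuous regular* if each $\mu_j$ is uniform on an interval.

Following Ganguly and Huang (2025), the incremental value at false positive fraction $t\in(0,1)$ is
$$\Delta(t)=ROC_f(t)-ROC_r(t).$$
Here $ROC_f$ is the ROC curve of $\eta$, and $ROC_r$ is that of the pseudo-true logistic score of the established markers at a fixed case-control ratio. Ties are broken at random.

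In a continuous regular population,
$$\Delta(t)>0\iff\beta_d\ne0; \tag{1}$$
compare Pepe et al. (2013). If $\beta_d=0$, the two scores coincide. If $\beta_d\neq0$, the almost surely unique Neyman–Pearson test is a half-space whose indicator depends on $x_d$, so every rule that ignores $x_d$ is strictly worse.

### 2.2 Number of aliquots sufficient for the coefficients

Split the active markers into two sets $A$ and $B$. Assumption 1 gives
$$e^{-\beta_A^\top x_A}\,P_1(dx)=e^{c+\beta_B^\top x_B}\,P_0(dx). \tag{2}$$
Thus cases reweighted by one half of the panel have the same law as controls reweighted by the other half. One further assay per participant lets us compare the means of the two reweighted laws.

**Theorem 1.** *Let $P$ satisfy Assumption 1.*

*(a) If $V_0+V_1\ge s+2$, then $(c,\beta)$ is identified at $P$, whatever the value of $d$.*

*(b) If $V_0+V_1\ge d+1$, then the sign of every coefficient (positive, negative or zero) is identified at $P$.*

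Part (a) does not assume that sparsity is known. It also excludes competing populations in which all $d$ markers are active. The proof is in Appendix A.

### 2.3 Number of aliquots necessary for the coefficients

**Theorem 2.**

*(a) If $P$ is regular and $V_0+V_1\le s-1$, then every parameter in some neighborhood of $(c,\beta)$ belongs to a regular population equivalent to $P$.*

*(b) Let $V_0+V_1\le d$. Take any regular population of $m$ active established markers. Add a bounded, nondegenerate new marker that is independent of them within each group and has a sufficiently small nonzero coefficient. The resulting population is equivalent to a regular one in which $\beta_d=0$ and the established markers have unchanged joint laws.*

*(c) Let $V_0+V_1=d+1$, with $V_0,V_1\ge2$ and $d\ge5$. There are two equivalent regular populations in which all markers are active and every coefficient differs.*

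The proof is in Appendix B. By (1), Theorem 1(b) and Theorem 2(b), **the presence of incremental value over $m$ established markers is determined throughout the continuous regular class if and only if $V_0+V_1\ge m+2$.** A smaller budget fails even when the joint laws of the established markers are known. Parts (b) and (c) also show that the constant 2 in Theorem 1(a) cannot be lowered, with or without inactive markers.

Boundedness matters in part (a). Suppose $P_0=N(0,\Sigma)$, $V_0=2$ and $V_1=1$, and mark an equivalent population by tildes. By Jensen's inequality, the log likelihood ratio of $X_j$ is at least $\tilde E_0(\tilde\eta\mid X_j)$. These two functions are affine on the whole line, with slopes $(\Sigma\beta)_j/\Sigma_{jj}$ and $(\Sigma\tilde\beta)_j/\Sigma_{jj}$. The slopes must agree, so $\tilde\beta=\beta$. This argument relies on arbitrarily extreme marker values, which an assay of finite range cannot supply.

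### 2.4 Size of the incremental value

The ROC curve depends on the distribution of the score as well as on its coefficients.

**Theorem 3.** *Let $V_0+V_1\ge s+2$ and $0<t<1$.*

*(a) If the active markers are binary, their joint laws in both groups are identified, and so is $ROC_f(t)$. If also $s=d$, then $\Delta(t)$ is identified.*

*(b) If $P$ is continuous regular, $ROC_f(t)$ is identified if and only if $\max(V_0,V_1)\ge s$. When $\max(V_0,V_1)<s$ and $\beta_d\neq0$, $\Delta(t)$ is not identified.*

*(c) Suppose the markers are bounded and $\eta$ varies by at most $R$ over the smallest box containing their support. Then the values of $ROC_f(t)$ at equivalent populations differ by at most $\pi R/\{2(V_1+1)\}$.*

The proof is in Appendix C. For example, with four active binary markers and three aliquots each, both sixteen-cell tables can be recovered although nobody is assayed for all four markers.

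### 2.5 A crossed design and sequential hypothesis testing

When $V_0+V_1\ge d+2$, identity (2) leads to the following procedure.

**Algorithm 1 (Crossed assays).**

1. Partition the markers into $A$ and $B$, with $|A|\le V_1-1$ and $|B|\le V_0-1$.
2. Assay $A$ in every case and $B$ in every control.
3. Allocate the remaining aliquots, independently of marker values, so that every marker is assayed in a positive fraction of each group. Let $I_{kj}$ be the members of group $k$ assayed for marker $j$.
4. Let $\hat\beta$ minimize $\|\hat H(\theta)\|^2$ over a compact set containing $\beta$ in its interior, where
$$\hat H_j(\theta)=\frac{\sum_{i\in I_{0j}}X_{ij}e^{\theta_B^\top X_{iB}}}{\sum_{i\in I_{0j}}e^{\theta_B^\top X_{iB}}}-\frac{\sum_{i\in I_{1j}}X_{ij}e^{-\theta_A^\top X_{iA}}}{\sum_{i\in I_{1j}}e^{-\theta_A^\top X_{iA}}}.$$

Let $N$ be the total sample size. Suppose that each stratum, defined by disease status and assay pattern, forms a fixed fraction of it. Write $f_{kjl}=\lim|I_{kj}\cap I_{kl}|/N$.

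Let $Q$ be the measure in (2), normalized to a probability law, with mean $\xi$ and covariance $\Gamma$. Put $\omega_k=dQ/dP_k$ and
$$\Omega_{jl}=\sum_{k=0}^1\frac{f_{kjl}}{f_{kjj}f_{kll}}\,E_k\big[\omega_k^2(X_j-\xi_j)(X_l-\xi_l)\big].$$

**Theorem 4.** *Under Assumption 1,*
$$\sqrt N(\hat\beta-\beta)\to N(0,\Gamma^{-1}\Omega\Gamma^{-1})$$
*in distribution, and this covariance can be estimated consistently from the assayed values. Suppose Stage 1 uses a fraction $\lambda$ of every stratum and Stage 2 uses all participants. If $\beta_d=0$, the two Wald statistics for $\beta_d$ converge jointly to standard normal variables with correlation $\sqrt\lambda$.*

The proof is in Appendix D. The limit is the canonical joint distribution. The boundaries used by Ganguly and Huang (2025) therefore give an asymptotically level-$\alpha$ test of $\beta_d=0$ against a prespecified direction. This tests for the absence of incremental value, whereas their null hypothesis allows a positive margin.

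### 2.6 Model misspecification

Ganguly and Huang (2025) allow the logistic model to be wrong and target its pseudo-true coefficients. That robustness has a cost in specimens.

**Theorem 5.** *Let $P$ be continuous regular, with $m$ active established markers and $\beta_d=0$. Fix a case-control ratio. If $\min(V_0,V_1)\le m$, there is an equivalent pair of laws on the same box, not required to satisfy the logistic model, at which the pseudo-true coefficient of $X_d$ is nonzero.*

The proof is in Appendix E. Deciding whether the new coefficient vanishes thus takes $m+2$ assays per case-control pair under the model, and $2m+2$ without it.

## 3 Illustration

### 3.1 Aliquot requirements

The table summarizes the requirements when $d\ge4$ and every participant has the same number of aliquots. The last column uses the 13 markers named in the pancreatic cancer analysis of Ganguly and Huang (2025).

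| Target | Aliquots per participant | $d=13$ |
|---|---|---|
| Signs of all coefficients | exactly $\lceil (d+1)/2\rceil$ | 7 |
| Values of all coefficients | exactly $\lceil (d+2)/2\rceil$ | 8 |
| $\Delta(t)$, active binary markers | at most $\lceil (d+2)/2\rceil$ | 8 |
| $\Delta(t)$, continuous markers | exactly $d$ | 13 |
| Pseudo-true coefficients, model not assumed | exactly $d$ | 13 |

Precision is a separate matter. Take $P_0=N(0,I)$ and $P_1=N(\beta,I)$, with $N_0$ controls. For $j\in B$, Theorem 4 gives the asymptotic variance
$$\operatorname{var}(\hat\beta_j)\sim\frac{(1+\beta_j^2)\,e^{\|\beta_B\|^2}}{N_0}+\frac{e^{\|\beta_A\|^2}}{|I_{1j}|}.$$
Strong markers should therefore be spread between $A$ and $B$, and spare aliquots should go to the marker under test.

### 3.2 Group rotation

After a two-group rotation, one group has been assayed for $A\cup C$ and the other for $B\cup C$. The set $C$ contains the established markers and the candidates that reached Stage 2. These patterns need not determine the panel. For normal populations with a common covariance, changing the unobserved correlation between $A$ and $B$ can change $\beta$.

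One reserve aliquot removes this obstacle. In the cases of the first group, spend it on the markers of $B$ in turn. In the controls of the second group, spend it on the markers of $A$ in turn. These participants now follow Algorithm 1 with the partition $(A\cup C,B)$.

If Assumption 1 holds for the combined panel, all its coefficients are then estimated consistently. This remains true when the rotation selects the patterns from the data, because there are finitely many patterns and the estimator is consistent for each. We do not claim the normal limit after such selection.

Using more groups cannot improve the factor of two. By Theorem 2(a), no design with $V$ aliquots per participant determines a regular panel with more than $2V$ active markers.

## 4 Discussion

Under a logistic model, the assay budgets of cases and controls add. About half of the active markers per participant determine the coefficients, even though nobody is measured on the whole panel. The size of the sensitivity gain for continuous markers, and robustness to misspecification, both require complete assays.

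The results concern identification and large samples, and we report no simulations or data analysis. Several questions remain. We have not characterized the individual populations that are identified when $s\le V_0+V_1\le s+1$, and Theorem 2(c) does not cover $d\le4$. The neighborhood in Theorem 2(a) may be small, and the bound in Theorem 3(c) is not claimed to be sharp. The most precise allocation of a given budget is also open.

## References

Bennett, C. H. (1976). Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.* 22, 245–268.

Bogdanov, A., Ishai, Y., Viola, E. and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO 2016*.

Bullins, B., Hazan, E. and Koren, T. (2016). The limits of learning with missing data. *NeurIPS* 29.

Cesa-Bianchi, N., Shalev-Shwartz, S. and Shamir, O. (2011). Efficient learning with partially observed attributes. *J. Mach. Learn. Res.* 12, 2857–2878.

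Cheney, E. W. (1966). *Introduction to Approximation Theory*. McGraw-Hill.

Ganguly, I. and Huang, Y. (2025). Sequential testing for assessing the incremental value of biomarkers under biorepository specimen constraints with robustness to model misspecification. arXiv:2511.15918.

Hainmueller, J. (2012). Entropy balancing for causal effects. *Polit. Anal.* 20, 25–46.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Kundu, P., Tang, R. and Chatterjee, N. (2019). Generalized meta-analysis for multiple regression models across studies with disparate covariate information. *Biometrika* 106, 567–585.

Meng, X.-L. and Wong, W. H. (1996). Simulating ratios of normalizing constants via a simple identity. *Statist. Sinica* 6, 831–860.

Minsky, M. and Papert, S. (1969). *Perceptrons*. MIT Press.

Owen, A. B. (2007). Infinitely imbalanced logistic regression. *J. Mach. Learn. Res.* 8, 761–773.

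Pepe, M. S., Kerr, K. F., Longton, G. and Wang, Z. (2013). Testing for improvement in prediction model performance. *Stat. Med.* 32, 1467–1482.

Qin, J. and Zhang, B. (1997). A goodness-of-fit test for logistic regression models based on case-control data. *Biometrika* 84, 609–618.

Raghunathan, T. E. and Grizzle, J. E. (1995). A split questionnaire survey design. *J. Amer. Statist. Assoc.* 90, 54–63.

Wacholder, S., Carroll, R. J., Pee, D. and Gail, M. H. (1994). The partial questionnaire design for case-control studies. *Stat. Med.* 13, 623–634.

Wang, L., Huang, Y. and Feng, Z. (2021). Strategies for validating biomarkers using data from a reference set. *Biostatistics* 22, 298–314.

# Supplementary Material

## A Proof of Theorem 1

Let $\tilde P$ be equivalent to $P$, and suppose that $\ell=\tilde\eta-\eta$ is not the zero function. We claim that every vector on the segment from $\beta$ to $\tilde\beta$ has at least $V_0+V_1-1$ nonzero entries.

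Suppose instead that $\eta+\tau\ell=a+\theta^\top x$ for some $\tau\in[0,1]$, where $\theta$ has at most $V_0+V_1-2$ nonzero entries. Partition its support into $A$ and $B$ with $|A|\le V_1-1$ and $|B|\le V_0-1$. Put
$$h_1=\ell\,e^{-\theta_A^\top x_A},\qquad h_0=\ell\,e^{a+\theta_B^\top x_B}.$$
Since $\ell$ is affine, $h_k$ is a sum of integrable functions of at most $V_k$ coordinates. Hence $E_kh_k=\tilde E_kh_k$ for $k=0,1$.

We have $h_1e^{\eta+\tau\ell}=h_0$, and $h_0$ has the sign of $\ell$. Therefore
$$E_1h_1-E_0h_0=E_0\big[h_0(e^{-\tau\ell}-1)\big]\le0,$$
$$\tilde E_1h_1-\tilde E_0h_0=\tilde E_0\big[h_0(e^{(1-\tau)\ell}-1)\big]\ge0.$$
Neither control law is concentrated on $\{\ell=0\}$. So the first inequality is strict if $\tau>0$, and the second is strict if $\tau<1$. The left sides are equal, which is a contradiction.

For (a), apply the claim to the endpoint $\beta$. For (b), if $\beta_j$ and $\tilde\beta_j$ have different signs, some point of the segment has $j$th entry zero. The claim then gives $V_0+V_1-1\le d-1$, contrary to assumption. ∎

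## B Proof of Theorem 2

**Lemma 1.** *Let $\mu$ be as in the definition of regularity, and let $v_0,v_1\ge0$ be integers. Suppose $\theta_j\ne0$ for all $j$ in a set $T$ with $|T|\ge v_0+v_1+1$. Every bounded measurable $q$ can be written as $q=u_0+u_1$, where $u_0\mu$ has zero $v_0$-margins and $e^{\theta^\top x}u_1\mu$ has zero $v_1$-margins. Moreover, $\|u_0\|_\infty\le C\|q\|_\infty$, with $C$ locally bounded in $\theta$.*

*Proof.* For $j\in T$, put
$$y_j=e^{\theta_jx_j},\qquad a_j=\frac{y_j-\int y_j\,d\mu_j}{\operatorname{var}_{\mu_j}(y_j)},\qquad R_jq=a_j\int y_jq\,d\mu_j.$$
Since $\int a_j\,d\mu_j=0$ and $\int a_jy_j\,d\mu_j=1$,
$$\int R_jq\,d\mu_j=0,\qquad \int y_j(I-R_j)q\,d\mu_j=0. \tag{3}$$
The operators $R_j$ act on different coordinates and commute. Thus $q=\sum_{J\subseteq T}q_J$, where
$$q_J=\prod_{j\in J}R_j\prod_{j\in T\setminus J}(I-R_j)\,q.$$

Let $u_0$ be the sum of the terms with $|J|>v_0$, and let $u_1$ be the sum of the others. If $|J|>v_0$, every $v_0$-margin integrates out a coordinate in $J$, so it vanishes by the first identity in (3). If $|J|\le v_0$, then $|T\setminus J|>v_1$. Every $v_1$-margin of $e^{\theta^\top x}q_J\mu$ then vanishes by the second identity. The norms of the $R_j$ are locally bounded where $\theta_j\ne0$. ∎

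**Part (a).** Write $p=dP_0/d\mu$, and take $\tilde\eta=\tilde c+\tilde\beta^\top x$ close to $\eta$. Apply Lemma 1 with $T$ the active set of $\beta$, $\theta=\tilde\beta$, $v_k=V_k$ and
$$q=(e^{\eta-\tilde\eta}-1)p.$$
Set $\tilde p=p+u_0$. As $(\tilde c,\tilde\beta)\to(c,\beta)$ we have $\|u_0\|_\infty\to0$, so $\tilde p$ is eventually bounded away from zero. Also
$$\tilde p-p=u_0,\qquad e^{\tilde\eta}\tilde p-e^\eta p=-e^{\tilde\eta}u_1.$$
Thus $(\tilde p\mu,e^{\tilde\eta}\tilde p\mu)$ has the same total masses and the same observable margins as $P$.

**Part (b).** Here let $p$, $\mu$ and $\eta$ refer to the established markers alone. Since $m\ge(V_0-1)+(V_1-1)+1$, Lemma 1 gives $p=u_0+u_1$ with $v_k=V_k-1$ and $\theta$ their coefficient vector.

Let the new marker have control law $G$ and case law $\rho G$, where $\rho(z)=e^{bz}/\int e^{bz}\,dG$. With respect to $\mu\otimes G$, the given population has densities $(p,\ e^\eta p\rho)$. Consider instead $(\tilde p,\ e^\eta\tilde p)$, where
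$$\tilde p=p+u_0(\rho-1).$$
This is bounded away from zero when $|b|$ is small, and the new marker has coefficient zero. The control and case densities of the two populations differ by
$$u_0(\rho-1)\qquad\text{and}\qquad -e^\eta u_1(\rho-1),$$
respectively.

Any margin that omits the new marker vanishes, because $\int(\rho-1)\,dG=0$. A $V_k$-margin that includes it contains at most $V_k-1$ established markers, and vanishes by Lemma 1.

**Part (c).** Exchanging the two groups if necessary, assume $V_1\ge V_0$. Put $n=V_0-1$ and $r=V_1$. Then $d=n+r$, and the hypotheses give $n(r-2)>1$. We may therefore choose $L$ and $\gamma$ with
$$1+\frac1n<L<r-1,\qquad \max\{(n+1)L,\ d\}<\gamma<nL+r-1, \tag{4}$$
and such that $\ell(x)=\sum_jx_j-\gamma$ has no zero on $\mathcal X=\{0,1,L\}^d$. For $b>0$, write $y_j=e^{bx_j}$, $y_A=\prod_{j\in A}y_j$ and $Y=\prod_jy_j$.

*Step 1: the functions observable in both groups.* Let $U_k$ be the span of the functions on $\mathcal X$ that depend on at most $V_k$ coordinates, and let $\mathcal F=U_0\cap YU_1$.

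Complete $1$ and $y=e^{bx}$ to a basis $\{1,y,z\}$ of the functions on $\{0,1,L\}$, and use the product basis on $\mathcal X$. The space $U_0$ is spanned by the products with at most $V_0$ factors other than $1$. The space $YU_1$ is spanned by those with at most $V_1$ factors other than $y$.

Since $V_0+V_1=d+1$, a product in both spaces has at most one factor $z$. If it has one, it has exactly $n$ factors $y$. If it has none, it has $n$ or $n+1$. Every member of $\mathcal F$ is therefore a sum of terms
$$g(x_j)\,y_A,\qquad |A|=n,\quad j\notin A.$$

*Step 2: for large $b$, no nonzero $f\in\mathcal F$ satisfies $f\ell\ge0$ everywhere.* Suppose there is such an $f$. Average it over permutations of the coordinates. The average is nonzero because $f\ell\ge0$ and $\ell$ is symmetric and never zero. Dividing by $\sum_{|A|=n}y_A$ and rescaling, we obtain a unit vector $g=(g(0),g(1),g(L))$ with
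$$\ell(x)\sum_{|A|=n}\frac{y_A}{\sum_{|A'|=n}y_{A'}}\sum_{j\notin A}g(x_j)\ge0\qquad(x\in\mathcal X).$$

If this occurs for arbitrarily large $b$, pass to a subsequence along which $g$ converges. The weights concentrate on the sets $A$ that select $n$ largest entries. The limit is thus a unit vector $g$ satisfying
$$\ell(x)\sum_{i=1}^rg(x_{(i)})\ge0\qquad(x\in\mathcal X),$$
where $x_{(1)}\le\dots\le x_{(d)}$.

In the following points, the $r$ smallest entries precede the semicolon. By (4), $\ell$ is negative in the first column and positive in the second. Each row uses the conclusions above it.

| $\ell<0$ | $\ell>0$ | Conclusion |
|---|---|---|
| $(1,\dots,1;\,1,\dots,1)$ | $(1,\dots,1;\,L,\dots,L)$ | $g(1)=0$ |
| $(0,1,\dots,1;\,1,\dots,1)$ | $(0,1,\dots,1;\,L,\dots,L)$ | $g(0)=0$ |
| $(0,\dots,0,L;\,L,\dots,L)$ | $(L,\dots,L;\,L,\dots,L)$ | $g(L)=0$ |

This contradicts $\|g\|=1$. Fix $b$ large enough.

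*Step 3: the two populations.* Stiemke's lemma states that a subspace of a Euclidean space containing no nonzero nonnegative vector is orthogonal to a strictly positive vector. Applied to $\ell\mathcal F$, it gives $q\perp\mathcal F$ with $q\ell>0$ everywhere.

Since $\mathcal F^\perp=U_0^\perp+(YU_1)^\perp$, we can write $q=u_1-u_0$ with $u_0\perp U_0$ and $Yu_1\perp U_1$. For $\varepsilon>0$, put
$$\tilde p=\frac{q}{e^{\varepsilon\ell}-1},\qquad p=\tilde p-u_0.$$
As $\varepsilon\downarrow0$, $\tilde p\to+\infty$ at every point, so both functions are positive for small $\varepsilon$. Furthermore,
$$\tilde p-p=u_0,\qquad Ye^{\varepsilon\ell}\tilde p-Yp=Yu_1.$$
Hence $(p,Yp)$ and $(\tilde p,Ye^{\varepsilon\ell}\tilde p)$ have the same total masses and observable margins. After normalization they are equivalent regular populations. All coefficients equal $b$ in the first and $b+\varepsilon$ in the second. ∎

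## C Proof of Theorem 3

By Theorem 1(a), equivalent populations share $\eta$. Let $T$ be the active set. The Neyman–Pearson lemma gives
$$ROC_f(t)=\min_{\zeta\ge0}\{\zeta t+E_0(e^\eta-\zeta)_+\}=\min_{\zeta\ge0}\{\zeta t+E_1(1-\zeta e^{-\eta})_+\}. \tag{5}$$

**Part (a).** For $J\subseteq T$, put $y_J=e^{\beta_J^\top x_J}$. If $|J|\le V_0$, the controls determine $E_0y_J$. Otherwise $|T\setminus J|\le V_1$, and the cases determine it through
$$E_0y_J=e^{-c}E_1\big[1/y_{T\setminus J}\big].$$
For binary active markers, the functions $y_J$ span all functions of $x_T$. This determines the control law of $X_T$. Multiplying by $e^\eta$ gives its case law, and the remaining claims follow.

**Part (b).** If $\max(V_0,V_1)\ge s$, the law of $\eta$ is observed in one group, and (5) applies.

Otherwise, let $\zeta_0$ be the threshold for $e^\eta$ with false positive fraction $t$. It attains the minimum in (5), and the hyperplane $\{\eta=\log\zeta_0\}$ meets the interior of the box. For a smooth $\varphi$ with compact support in that interior, put
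$$\nu=\prod_{j\in T}\partial_j(\partial_j+\beta_j)\varphi\;dx.$$
Integrating out any coordinate in $T$ annihilates both $\nu$ and $e^\eta\nu$, by integration by parts. For small $|\varepsilon|$, the population
$$P^\varepsilon=(P_0+\varepsilon\nu,\ P_1+\varepsilon e^\eta\nu)$$
is therefore continuous regular and equivalent to $P$.

Let $\Psi(v)=(e^v-\zeta_0)_+$ and $\partial=d/dv$. As distributions, $\partial(\partial-1)\Psi=\zeta_0\delta_{\log\zeta_0}$. Hence
$$\prod_{j\in T}\partial_j(\partial_j-\beta_j)\,\Psi(\eta)=\zeta_0\Big(\prod_{j\in T}\beta_j^2\Big)\big[\partial^{s-1}(\partial-1)^{s-1}\delta_{\log\zeta_0}\big](\eta).$$
This distribution is nonzero in the interior of the box. So $\varphi$ can be chosen with $\int\Psi(\eta)\,d\nu<0$. Taking $\zeta=\zeta_0$ in (5), we find for small $\varepsilon>0$ that
$$ROC_f^\varepsilon(t)\le ROC_f(t)+\varepsilon\int\Psi(\eta)\,d\nu<ROC_f(t).$$
If $d\in T$, the joint laws of the established markers are unchanged. Then $ROC_r(t)$ is unchanged, and $\Delta(t)$ decreases.

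**Part (c).** Jackson's theorem states that an $M$-Lipschitz function on $[-1,1]$ is uniformly within $\pi M/\{2(n+1)\}$ of a polynomial of degree at most $n$ (Cheney, 1966, Chapter 4).

For every $\zeta\ge0$, the function $v\mapsto(1-\zeta e^{-v})_+$ is 1-Lipschitz. On an interval of length $R$, it is therefore within $\pi R/\{4(V_1+1)\}$ of a polynomial of degree at most $V_1$. Equivalent populations share the box. They also share the case expectation of any such polynomial in $\eta$, since it is a sum of functions of at most $V_1$ coordinates. The second formula in (5) gives the bound. ∎

## D Proof of Theorem 4

Let $K(\theta)=\log E_Qe^{\theta^\top X}$, which is finite and has positive definite Hessian. For $\delta=\theta-\beta$, let $\delta^A$ and $\delta^B$ retain the entries of $\delta$ in $A$ and $B$, with zeros elsewhere. By (2), the population version of $\hat H$ is
$$H(\theta)=\nabla K(\delta^B)-\nabla K(-\delta^A).$$
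The gradient of a strictly convex function is injective. Thus $H(\theta)=0$ forces $\delta^B=-\delta^A$, and so $\theta=\beta$. The Jacobian of $H$ at $\beta$ is $\Gamma$.

Assumption 1 supplies integrable envelopes on compact sets. Hence $\hat H$ and its Jacobian converge uniformly in probability, and $\hat\beta$ is consistent. With probability tending to one, $\hat\beta$ is an interior minimizer at which the Jacobian is invertible, so $\hat H(\hat\beta)=0$. The delta method gives
$$\hat H_j(\beta)=\sum_{k=0}^1\frac{(-1)^k}{|I_{kj}|}\sum_{i\in I_{kj}}\omega_k(X_i)(X_{ij}-\xi_j)+o_p(N^{-1/2}),$$
and a Taylor expansion gives
$$\hat\beta-\beta=-\Gamma^{-1}\hat H(\beta)+o_p(N^{-1/2}).$$
The contributions of different participants are independent and centered. The central limit theorem within each stratum yields the stated covariance.

The matrix $\Omega$ is positive definite, because every marker occurs in some stratum and $P_0$ is not concentrated on a hyperplane. The Jacobian of $\hat H$ at $\hat\beta$ consistently estimates $\Gamma$. Each term of $\Omega_{jl}$ with $f_{kjl}>0$ is consistently estimated by the plug-in average over $I_{kj}\cap I_{kl}$, where all the variables it needs have been assayed.

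The same expansion holds at Stage 1, using a fraction $\lambda$ of the summands in each stratum. The joint central limit theorem gives correlation $\sqrt\lambda$. ∎

## E Proof of Theorem 5

By symmetry assume $V_0\le m$. Let $w$ be the number of cases per control, and let $\sigma(v)=1/(1+e^{-v})$. At $P$, the pseudo-true linear predictor is $\eta+\log w$.

For a smooth $\varphi$ with compact support inside the box, put $\nu=\partial_1\cdots\partial_d\varphi\,dx$. All its $m$-margins vanish. For small $\varepsilon\ne0$, the pair $(P_0+\varepsilon\nu,P_1)$ has positive densities and is equivalent to $P$. The laws of the established markers, and hence the restricted logistic fit, are unchanged.

At that fit, the population score for the coefficient of $X_d$ is a nonzero multiple of
$$\int x_d\,\sigma(\eta+\log w)\,d\nu=(-1)^d\Big(\prod_{j\le m}\beta_j\Big)\int\sigma^{(m)}(\eta+\log w)\,\varphi\,dx.$$
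The function $\sigma$ is analytic and is not a polynomial, so $\sigma^{(m)}$ vanishes on no interval. We can therefore choose $\varphi$ to make this score nonzero.

If the pseudo-true coefficient of $X_d$ were zero, strict concavity of the expected log likelihood would force the other coefficients to equal the restricted fit. The score for $X_d$ would then vanish, which is a contradiction. ∎
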